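# Two Points per Cluster Are Free: Binary Variables in Exact Formulations of Cardinality-Constrained Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rujeerapaiboon, Schindler, Kuhn and Wiesemann model $K$-means clustering of $N$ points with prescribed cluster cardinalities as a mixed-integer linear program (MILP) with $NK$ binary variables. We determine how far this number can be reduced, among formulations that have data-independent constraints, have an objective linear in the squared distances, and are exact in every dimension. For $K\ge2$ equal clusters of at least three points, $(1+o(1))(N-2K)\log_2K$ binary variables suffice for an MILP of polynomial size. They are also necessary, even for mixed-binary semidefinite programs of size $\exp(N^{o(1)})$. For clusters of three points, this is half the number of bits needed to name a clustering. The result extends, with an additive error, to arbitrary cardinalities and to outliers. It follows from a structure theorem: the clusterings that a small semidefinite program can represent are covered by relatively few linear assignment problems.

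**Key words:** $K$-means clustering, outlier detection, mixed-integer formulations, extension complexity

## 1. Introduction

Cardinality-constrained clustering divides datapoints $\xi_1,\dots,\xi_N$ into $n_0\ge0$ outliers and $K$ clusters $I_1,\dots,I_K$ of given cardinalities $n_1,\dots,n_K$. With $d_{ij}=\|\xi_i-\xi_j\|^2$, the task is to

$$\text{minimize}\quad \frac12\sum_{k=1}^K\frac1{n_k}\sum_{i,j\in I_k}d_{ij}.\tag{1}$$

A one-point cluster acts as an outlier, so we assume that $n_1,\dots,n_K\ge2$.

Rujeerapaiboon et al. (2019) observe that (1) is a quadratic assignment problem, whose standard linearization has $N^2$ binary variables. Their first contribution is an MILP that needs only $NK$. From it they derive conic relaxations, on which Piccialli and Sudoso (2022) build a branch-and-cut method. We ask for the least number of binary variables in any small formulation. This number measures how much of the problem must be settled by discrete choices before convex optimization can do the rest.

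Some savings are routine. Writing cluster labels in binary, in the spirit of Vielma and Nemhauser (2011), takes about $N\log_2K$ variables. One can also number the clusterings and encode a single index. We will see that even this is wasteful when the clusters are small.

Lower bounds of this kind were initiated by Hildebrand et al. (2017). Cevallos et al. (2018) show that small formulations of the matching, cut and traveling salesman polytopes on $N$ nodes need $\Omega(N/\log N)$ integer variables. Schade et al. (2023) obtain $\Omega(N/\log^2N)$ for certain stable set and knapsack instances. Their results allow general integer variables, whereas ours concern binary ones.

The proofs in these papers eliminate the integer variables and then invoke a lower bound for continuous formulations. For $b$ binary variables, elimination multiplies the size by about $2^b$ (Balas 1979). However, (1) is a shortest path problem over the subsets of the datapoints, so it has a linear formulation of size $O(3^N)$. No extension complexity bound for (1) can therefore give more than $O(N)$ in this way. Table 1 places our result in this context.

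| | balanced clusters | clusters of three |
|---|---|---|
| Rujeerapaiboon et al. | $NK$ | $N^2/3$ |
| binary cluster labels | $N\lceil\log_2K\rceil$ | $N\log_2N$ |
| index of the clustering | $(N-K)\log_2K$ | $\frac23N\log_2N$ |
| limit of lower bounds by elimination | $O(N)$ | $O(N)$ |
| **this paper, upper and lower bound** | $(N-2K)\log_2K$ | $\frac13N\log_2N$ |

*Table 1. Leading terms of the number of binary variables for $K\ge2$ and $N/K\ge3$.*

Let $\mathcal N$ be the number of clusterings, with clusters unlabeled, and let
$$H=N+\sum_{k=1}^Kn_k\log(N/n_k).$$
For the exact, data-independent formulations defined in Section 2, our contributions are the following.

1. We construct an MILP of polynomial size with $\log_2(\mathcal N/K!)+o(H)$ binary variables. The factor $K!$ is saved by leaving one assignment problem to the continuous variables.
2. We show that assignment problems account for essentially all possible savings. If a subset of the clustering polytope has a semidefinite description of size $\exp(N^{o(1)})$, then $\exp(o(H))$ assignment problems cover the clusterings in it.
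3. We deduce a matching lower bound for mixed-binary semidefinite programs of that size, and a lower bound under arbitrary side constraints.

Section 2 defines the model and gives the MILP. Section 3 identifies patterns that a small conic program cannot contain. Section 4, the core of the paper, shows that small clusters produce such a pattern unless most of them split into two nearly predetermined pieces. Section 5 proves the main theorems, and Section 6 concludes.

**Notation:** Logarithms without a base are natural, and $\mathrm{Ent}$ denotes Shannon entropy. We write $D=(d_{ij})$ and $\langle A,B\rangle=\mathrm{Tr}(AB)$. The stable set polytope of a graph $G$ is $\mathrm{STAB}(G)$. A set family *shatters* $V$ if every subset of $V$ is the intersection of $V$ with a member. By the Sauer–Shelah lemma, a family on $N$ points that shatters no $g$-set has at most $\sum_{i<g}\binom Ni$ members.

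## 2. Problem Formulation and Analysis

We regard a clustering $I$ as a partition in which the outliers are singletons. Set $Z^I_{ij}=1/|C|$ if $i$ and $j$ lie in a common part $C$, and $Z^I_{ij}=0$ otherwise. The cost of $I$ is then $\frac12\langle D,Z^I\rangle$. The *clustering polytope* $\mathcal Z$ is the convex hull of all $Z^I$.

A *conic system of size $s$* consists of any number of linear equations and one linear matrix inequality of order $s$. Systems with $s$ linear inequalities are a special case. A set has a *lift of size $s$* if it is an affine image of the solution set of such a system. This property is preserved by affine maps and by intersection with affine subspaces.

**Definition 1 (Formulation).** Let $\mathcal G$ be a nonempty family of clusterings. A formulation of $\mathcal G$ of size $s$ with $b$ binary variables is a problem
$$\text{minimize }\ \tfrac12\langle D,Z\rangle\quad\text{subject to }\ (Z,y,z)\in Q,\ \ z\in\{0,1\}^b,$$
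where $Z$ is symmetric and $Q$ is defined by a conic system of size $s$ that does not depend on $D$. For every dataset in $\mathbb R^{N-1}$, the minimum must be attained and must equal the least cost of a clustering in $\mathcal G$. If $\mathcal G$ contains all clusterings, we speak of a formulation of (1).

Any objective that is bilinear in $D$ and the decision variables can be written in this form. In particular, the MILPs of Rujeerapaiboon et al. (2019), with and without outliers, satisfy the definition.

**Lemma 1 (Slices).** *Given such a formulation, there are $2^b$ subsets of $\mathcal Z$, each with a lift of size $s$, whose union contains $Z^I$ for all $I\in\mathcal G$.*

*Proof.* The diagonal of $Z$ does not affect the objective, so we redefine it through $Z\mathbf 1=\mathbf 1$. The matrix $D_0$ with zero diagonal and all other entries equal to one belongs to a regular simplex. Every nearby symmetric matrix with zero diagonal is therefore also a squared distance matrix in $\mathbb R^{N-1}$.

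All clusterings satisfy $\langle D_0,Z^I\rangle=N-K-n_0$. For each $z$, let $R_z$ be the set of feasible $Z$ that satisfy this equation. Take any symmetric $C$ with zero diagonal. Exactness for $D_0+\eta C$, with small $\eta>0$, gives $\langle C,Z\rangle\ge\min_{I\in\mathcal G}\langle C,Z^I\rangle$ on $R_z$. Hence $R_z\subseteq\mathcal Z$.

Now fix $I\in\mathcal G$. Obtain $D$ from $D_0$ by adding a small $\eta>0$ on all pairs that $I$ separates. No other clustering refines $I$, so $I$ is the unique optimum for $D$, and it remains optimal for all $D'$ near $D$. Let $Z$ solve the formulation for $D$. The linear function $D'\mapsto\langle D',Z-Z^I\rangle$ is nonnegative near $D$ and zero at $D$. It thus vanishes identically, and $Z=Z^I$. ∎

**Proposition 1 (MILP Reformulation).** *Problem (1) has a linear formulation of size $N^{O(1)}$ with $\lceil\log_2(\mathcal N\,n_1\cdots n_K/K!)\rceil$ binary variables.*

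*Proof.* Mark one point in each cluster, and call the rest of the cluster its *core*. A *skeleton* records the outliers, the marked points and the cores, but not which marked point joins which core. There are $\mathcal N n_1\cdots n_K$ marked clusterings, and each skeleton arises from exactly $K!$ of them. The stated number of bits therefore suffices to index the skeletons.

A skeleton is generated uniquely by a sequence of subset choices. We choose the outliers, the marked points, and the union of the cores of each cardinality. Within each union, we repeatedly choose the core of the least remaining point. The number of options at each stage depends only on the cardinalities. An index $z$, taken modulo the number of skeletons, can thus be decoded in polynomial time, and hence by a polynomial-size circuit of NOT and AND gates.

As in Yannakakis (1991), we simulate the circuit with continuous variables. Negation is linear, and a product $y=y_1y_2$ is enforced by
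$$y\ge0,\quad y\le y_1,\quad y\le y_2,\quad y\ge y_1+y_2-1\tag{2}$$
whenever $y_1\in\{0,1\}$ and $y_2\in[0,1]$. Let the outputs $\sigma_i^k$ and $\lambda_i$ indicate that $i$ lies in core $k$ and that $i$ is marked, respectively. Add continuous variables $\pi_i^k\ge0$ with $\sum_k\pi_i^k=\lambda_i$ and $\sum_i\pi_i^k=1$. For $i\ne j$, use (2) to impose
$$Z_{ij}=\sum_k\frac{\sigma_i^k\sigma_j^k+\sigma_i^k\pi_j^k+\pi_i^k\sigma_j^k}{n_k}.$$
For fixed $z$, the variable $\pi$ ranges over an assignment polytope, and $Z$ is affine in $\pi$. The vertices of this polytope give exactly the clusterings that complete the skeleton. ∎

The families of clusterings that arise in this proof are instances of the following notion.

**Definition 2 (Assignment Family).** Let $A_1,\dots,A_K,B_1,\dots,B_K$ be disjoint, possibly empty sets of points with $|A_k|+|B_k|=n_k$. Their assignment family consists of the clusterings with clusters $A_k\cup B_{\sigma(k)}$, where $\sigma$ is any permutation with $|B_{\sigma(k)}|=|B_k|$ for all $k$.

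An assignment family has at most $K!$ members. Its convex hull is an affine image of a face of the assignment polytope, and so it has a lift of size $K^2$.

## 3. Obstructions to Small Lifts

We use the following theorem of Lee et al. (2015). There is a constant $c>0$ such that, for all large $m$, every lift of the correlation polytope
$$\mathrm{COR}(m)=\mathrm{conv}\{xx^\top:x\in\{0,1\}^m\}$$
has size at least $\exp(m^c)$.

Throughout Sections 3 and 4, fix $\varepsilon\in(0,\frac12]$ and set
$$\alpha=\varepsilon/100,\qquad m=\lceil N^{\alpha/10}\rceil,\qquad\delta=c\alpha/20.$$
We assume that $N$ is sufficiently large in terms of $\varepsilon$. A lift is *small* if its size is at most $\exp(N^\delta)$, so $\mathrm{COR}(m)$ has no small lift. We also fix a set $R\subseteq\mathcal Z$ with a small lift, and put
$$\mathcal F=\{I:Z^I\in R\}.$$

### 3.1. A Hard Graph

The following graph $\Gamma$ is a bounded-degree variant of a construction of Fiorini et al. (2015); see also Avis and Tiwary (2015). Take Boolean variables $x_1,\dots,x_{2m}$, and variables $t_{ij}^{\beta\gamma}$ for $i<j$ and $\beta,\gamma\in\{0,1\}$.

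- Each variable has a path whose vertices alternately represent the variable and its negation. The edges of these paths are called *tight*.
- For each $t_{ij}^{\beta\gamma}$, one *loose* edge joins a vertex representing it to a vertex representing $x_i\ne\beta$. A second loose edge does the same for $x_j\ne\gamma$.

We use $8m$ vertices for each $x$-path and three for each $t$-path, so that the loose edges can be chosen disjoint. Then $\Gamma$ has $g=O(m^2)$ vertices and maximum degree three.

For even $L\ge0$, form $\Gamma_L$ by inserting $L$ vertices into each edge. The inserted vertices of one edge form a *wire*. All resulting edges are tight, except for the first edge of each subdivided loose edge. Every vertex lies on a tight edge.

For $x\in\{0,1\}^{2m}$, set $t_{ij}^{\beta\gamma}=1$ exactly if $(x_i,x_j)=(\beta,\gamma)$. Let $S_x$ be the unique vertex set that represents these values and contains exactly one end of every tight edge. It is stable because $L$ is even.

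**Lemma 2.** *No subset of $\mathrm{STAB}(\Gamma_L)$ with a small lift contains the incidence vectors of at least half of the sets $S_x$.*

*Proof.* Requiring one end of each tight edge defines a face of $\mathrm{STAB}(\Gamma_L)$. At its vertices, $t_{ij}^{\beta\gamma}=1$ implies $(x_i,x_j)=(\beta,\gamma)$. Hence $\sum_{\beta,\gamma}t_{ij}^{\beta\gamma}\le1$ is valid on this face. Equality for all $i<j$ defines a smaller face, whose vertices are exactly the $S_x$.

By the Sauer–Shelah lemma, any half of $\{0,1\}^{2m}$ shatters $m$ coordinates. Intersect the given set with the affine hull of the smaller face, and project onto the variables $x_i$ and $t_{ij}^{11}$ for these coordinates. The result is $\mathrm{COR}(m)$, which has no small lift. ∎

### 3.2. Forbidden Patterns of Clusters

For distinct points $a,i,j$, the standard inequalities
$$Z_{ij}\ge0,\qquad Z_{aa}\ge Z_{ai},\qquad Z_{aa}+Z_{ij}\ge Z_{ai}+Z_{aj}\tag{3}$$
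are valid on $\mathcal Z$. At a clustering, the first is an equality exactly if $i$ and $j$ are separated. The second is an equality exactly if the part of $a$ contains $i$, and the third exactly if it contains at least one of $i$ and $j$. Any conjunction of such conditions therefore defines a face.

**Proposition 2 (Few Candidate Clusters).** *For each $n\ge2$, at most $N^{g+1}$ sets of cardinality $n$ occur as clusters in $\mathcal F$.*

*Proof.* Otherwise, more than $N^g$ of these sets contain a common point $a$. They shatter $g$ other points, which we identify with the vertices of $\Gamma$. Consider the face of $\mathcal Z$ on which the part of $a$ meets every edge of $\Gamma$. At each vertex of this face, $(Z_{aa}-Z_{ai})_i$ equals $Z_{aa}$ times the incidence vector of a stable set.

Intersect $R$ with the affine hull of the face and with $\{Z_{aa}=1/n\}$. The map $Z\mapsto(1-nZ_{ai})_i$ sends this intersection into $\mathrm{STAB}(\Gamma)$. By shattering, every stable set is attained, contrary to Lemma 2. ∎

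Proposition 2 will suffice for large clusters, but it is vacuous for $n\le g$. For small clusters, we must spread the graph over many of them.

Call a collection of sets *compatible* if a single member of $\mathcal F$ has all of them as clusters. An *embedding* assigns an $n$-set $e_v$ to each vertex $v$ of $\Gamma_L$ so that adjacent vertices receive distinct, intersecting sets. Nothing is required of nonadjacent vertices.

**Proposition 3 (Forbidden Embeddings).** *For every embedding, the collection $\{e_v:v\in S_x\}$ is compatible for fewer than half of all $x$.*

*Proof.* Let $e$ and $f$ be distinct $n$-sets with a common point $a$. The part of $a$ equals $e$ or $f$ if and only if the following conditions hold:

- it contains $e\cap f$ and no point outside $e\cup f$;
- for all $i\in e\setminus f$ and $j\in f\setminus e$, it contains $i$ or $j$, and these two points are separated.

By (3), these conditions define a face. On it, the indicator that $e$ is a cluster equals $nZ_{ai}$ for any $i\in e\setminus f$.

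Intersect these faces over all tight edges of $\Gamma_L$. On the resulting face, the indicators of all $e_v$ are linear functions of $Z$. They map the face into $\mathrm{STAB}(\Gamma_L)$, since distinct intersecting sets cannot both be clusters. A clustering that contains $\{e_v:v\in S_x\}$ lies on the face. It is mapped to the incidence vector of $S_x$, because every other vertex has a neighbor in $S_x$. The claim follows from Lemma 2. ∎

## 4. The Structure of Small Clusters

Fix a cardinality $n\ge2$ that is shared by exactly $M\ge N^{1-\alpha}$ clusters, so that $n\le N^\alpha$. We use the parameters
$$\rho=N^{-100\alpha},\quad\theta=N^{-2\alpha},\quad q=N^{-46\alpha},\quad T=\lfloor N^{1-25\alpha}\rfloor,$$
$$\phi=\theta/\log_2N,\quad\tau=\lceil6\phi^{-2}\log N\rceil,\quad L=2\tau\lceil\log_2N\rceil.$$
The number $r$ of vertices of $\Gamma_L$ then satisfies $r=O(m^2L)\le N^{7\alpha}$.

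A probability distribution $\mu$ on $n$-sets is *diffuse* if it covers each point with probability at most $2/M$. We give the set $e$ the weight $w(e)=M\mu(e)/2$, so that the sets through any point weigh at most one in total.

A pair of points is *light* if the sets containing both weigh at most $\rho$, and *heavy* otherwise. An $n$-set is *rich* if it contains three pairwise light points. Three such points allow a cluster to serve as a vertex of degree three in an embedding. This is why exactly two points per cluster turn out to be free.

The argument below is inspired by the hypergraph container method (Balogh et al. 2015, Saxton and Thomason 2015), particularly its probabilistic form in Campos and Samotij (2024). We do not need a container theorem.

### 4.1. Random Embeddings

**Lemma 3.** *Let $\mu$ be diffuse with $\mu(\mathrm{rich})\ge\varepsilon/4$. There are random $n$-sets $(e_v)$ in the support of $\mu$ that form an embedding of $\Gamma_L$ with probability $1-o(1)$ and satisfy*
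$$\Pr[e_v=f_v\ \ \forall v\in U]\le\frac{64}{\varepsilon M}\,q^{|U|-1}\prod_{v\in U}w(f_v)\tag{4}$$
*for every nonempty stable set $U$ of $\Gamma_L$ and all $n$-sets $f_v$.*

*Proof.* We pass to components on which a random walk mixes quickly, route the wires along this walk, and compare the result with a process on a forest.

**Step 1 (Mixing).** Keep only the rich sets of positive weight. In each, designate three pairwise light points as its *ports*. The degree $d(u)\le1$ is the weight of the remaining sets with port $u$. Components refer to the hypergraph of port triples. Apply the following deletions for as long as possible, as in the usual expander decomposition (Kannan et al. 2004).

- If $0<d(u)<\theta$, delete all sets with port $u$.
- Suppose a component splits into nonempty sides $V_1,V_2$, and the sets with ports on both sides weigh less than $\phi\min\{|V_1|,|V_2|\}$. Then delete these sets.

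The first rule removes weight at most $N\theta$. A point lies on the smaller side of a split at most $\log_2N$ times, so the second rule also removes at most $N\theta$. The remaining weight is therefore
$$W\ge\varepsilon M/8-2N\theta\ge\varepsilon M/16.$$

Consider a remaining component $C$, of weight $W_C$. A *step* from $u$ selects a set $e$ with port $u$ with probability $w(e)/d(u)$, and then moves to one of the other two ports uniformly. This walk is reversible, also when the selected sets are recorded. Its stationary distribution is $\pi(u)=d(u)/(3W_C)\ge\theta/N$. Since ports are pairwise light, the transition matrix $P$ satisfies
$$P(u,u')\le\frac{\rho}{2\theta},\qquad\text{and hence}\qquad\frac1{W_C}\le\frac{3\rho}{2\theta^2}.\tag{5}$$
The second bound follows from $\theta/(3W_C)\le\pi(u')\le\max_uP(u,u')$.

As degrees are at most one, the second deletion rule leaves conductance at least $\phi$. Cheeger's inequality (Sinclair and Jerrum 1989) bounds the second eigenvalue by $1-\phi^2/2$. All eigenvalues are at least $-1/2$, because every function $h$ satisfies
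$$0\le\sum_ew(e)\Big(\sum_{u\text{ port of }e}h(u)\Big)^2=\sum_ud(u)\,h(u)\,(h+2Ph)(u).$$
The spectral bound $|P^\ell(u,u')/\pi(u')-1|\le(1-\phi^2/2)^\ell/\min\pi$ now gives
$$|P^\ell(u,u')/\pi(u')-1|\le1/N\qquad\text{for all }\ell\ge\tau.\tag{6}$$

**Step 2 (Construction).** Choose a component $C$ with probability $W_C/W$. Independently for each vertex of $\Gamma$, choose a set $e$ of $C$ with probability $w(e)/W_C$, and hand its ports in random order to the at most three incident edges. If an edge receives the ports $u$ and $u'$, run an independent walk of $L$ steps from $u$, conditioned to end at $u'$. Assign the $L$ selected sets to the wire. Adjacent vertices then receive intersecting sets.

**Step 3 (Comparison with a forest).** Fix any vertex set $U$, and divide each wire into $2\lceil\log_2N\rceil$ intervals of $\tau$ vertices. If some interval avoids $U$, cut the wire by removing one such interval. Otherwise, call the wire *crowded* and cut it at an edge, removing no vertex. The result is a forest in which each tree contains one vertex of $\Gamma$.

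Define the *forest law* as in Step 2, except that the two pieces of each wire are independent unconditioned walks from $u$ and $u'$. Suppose these walks end at $\bar u$ and $\bar u'$, and $\ell\in\{0,\tau\}$ vertices were removed. By reversibility, the true law of the two pieces has density
$$\frac{P^\ell(\bar u,\bar u')/\pi(\bar u')}{P^L(u,u')/\pi(u')}$$
relative to the forest law. By (6), this is at most $(N+1)/(N-1)$ for an uncrowded wire and at most $N^2$ for a crowded one. There are at most $r=o(N)$ wires, of which at most $|U|/(2\log_2N)$ are crowded. Every event concerning $(e_v)_{v\in U}$ thus satisfies
$$\Pr[\,\cdot\,]\le2^{|U|+1}\Pr\nolimits_{\rm forest}[\,\cdot\,].\tag{7}$$

Take $U$ to be a pair of adjacent vertices, and note that no wire is then crowded. A rich set weighs at most $\rho$, so the two vertices receive the same set with forest probability at most $\rho/\theta$. By (7) and a union bound, we obtain an embedding with probability $1-O(r\rho/\theta)=1-o(1)$.

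**Step 4 (Proof of (4)).** Given $C$, the trees are independent under the forest law. Give each vertex three slots, one for each incident edge and the others unused, and record which port occupies which slot. A consistent configuration of a tree has probability
$$\frac1{3W_C}\prod_{\text{vertices }v}\frac{w(e_v)}2\prod_{\text{edges}}\frac1{d(\text{port of the edge})}.$$
This expression does not depend on the root, so a tree can be generated outward from any of its vertices.

Now let $U$ be stable. Root each tree that meets $U$ at a vertex of $U$, and examine the vertices of $U$ in order of depth, taking siblings together. Put $q_0=2\rho/\theta^2\le1$.

- The first root receives $f_v$ with probability at most $w(f_v)/W$. This determines $C$.
- Any other root receives $f_v$ with probability at most $w(f_v)/W_C\le q_0w(f_v)$, by (5).
- Let $v\in U$ be a non-root. Its parent is not in $U$ and hence is not a root. Condition on everything outside the parent's subtree. One step of the walk produces the port that is handed to $v$. By (5), $v$ receives $f_v$ with probability at most $3\cdot\frac\rho{2\theta}\cdot\frac{w(f_v)}\theta\le q_0w(f_v)$.
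- If two siblings lie in $U$, we use the preceding bound for the first. For the second, we use the bound $w(f_v)/\theta$, which holds whichever port it is handed.

The last case occurs at most $(|U|-1)/2$ times. The forest probability of the event in (4) is therefore at most
$$W^{-1}(q_0/\theta)^{(|U|-1)/2}\prod_{v\in U}w(f_v).$$
Since $2\sqrt{q_0/\theta}=2\sqrt2\,N^{-47\alpha}\le q$ and $4/W\le64/(\varepsilon M)$, inequality (7) yields (4). ∎

### 4.2. Rich Clusters Are Rare

**Lemma 4.** *Let $\mu$ be diffuse, and suppose that $T$ independent samples from $\mu$ are compatible with probability at least $\exp(-TN^{-22\alpha})$. Then $\mu(\mathrm{rich})<\varepsilon/4$.*

*Proof.* Suppose otherwise, and take the random sets of Lemma 3. Fix $x$, let $\nu$ be the law of $(e_v)_{v\in S_x}$, and let $\mathcal B$ be the set of incompatible tuples in its support. We show that $\nu(\mathcal B)=o(1)$, uniformly in $x$. By Markov's inequality, some outcome is then an embedding that is compatible for at least half of all $x$, which contradicts Proposition 3.

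Independently for each $v\in S_x$, draw a Poisson number of samples from $\mu$, with mean $T/(2r)$, and let $X_v$ be the collection of values. The events $\{f\in X_v\}$ are mutually independent. With $p=T/(2rM)$, their probabilities are
$$p_f=1-e^{-2pw(f)}\ge p\,w(f).$$
For $\mathbf f\in\mathcal B$, let $E_{\mathbf f}$ be the event that $f_v\in X_v$ for all $v\in S_x$, and define
$$Y=\sum_{\mathbf f\in\mathcal B}\frac{\nu(\mathbf f)}{\Pr[E_{\mathbf f}]}\,\mathbf 1_{E_{\mathbf f}}.$$
With probability at least $1/2$, there are at most $T$ samples in total. If the samples are compatible, then $Y=0$. Hence
$$\Pr[Y=0]\ge\tfrac12\exp(-TN^{-22\alpha}).\tag{8}$$

For an upper bound we follow Janson (1990). Let $Y_{\mathbf f}$ collect the terms of $Y$ whose tuples agree with $\mathbf f$ in at least one position. Group these terms by the set $U$ of agreeing positions. By (4),
$$\mathbb E[Y_{\mathbf f}\mid E_{\mathbf f}]\le\sum_{\emptyset\ne U\subseteq S_x}\frac{\Pr[e_v=f_v\ \forall v\in U]}{\prod_{v\in U}p_{f_v}}\le\frac{64}{\varepsilon M}\sum_{i\ge1}\frac{r^iq^{i-1}}{p^i}\le\frac{256r^2}{\varepsilon T}=:\Delta.$$
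The last inequality uses $p\ge N^{-32\alpha}/4$, which gives $rq/p\le4N^{-7\alpha}\le1/2$.

Let $\psi(\lambda)=\mathbb E e^{-\lambda Y}$. Conditional on $E_{\mathbf f}$, both $Y_{\mathbf f}$ and $Y-Y_{\mathbf f}$ are increasing functions of independent indicators, and the law of the latter is unaffected by the conditioning. The inequalities of Harris and Jensen thus give
$$-\psi'(\lambda)=\sum_{\mathbf f\in\mathcal B}\nu(\mathbf f)\,\mathbb E[e^{-\lambda Y}\mid E_{\mathbf f}]\ge\nu(\mathcal B)\,e^{-\lambda\Delta}\,\psi(\lambda).$$
Integrating over $\lambda\ge0$ shows that $\Pr[Y=0]\le\exp(-\nu(\mathcal B)/\Delta)$. Together with (8), this yields
$$\nu(\mathcal B)\le\Delta\,(TN^{-22\alpha}+1)\le\frac{256}\varepsilon\Big(N^{-8\alpha}+\frac{N^{14\alpha}}T\Big)=o(1).\qquad∎$$

### 4.3. Covering by Assignment Families

Let $\mathcal F_n$ be obtained from $\mathcal F$ by retaining only the $M$ clusters of cardinality $n$ in each clustering. Definition 2 applies to such collections with $M$ in place of $K$.

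**Proposition 4 (Small Clusters).** *The family $\mathcal F_n$ is covered by at most $N^{6\varepsilon nM}$ assignment families.*

*Proof.* It suffices to cover at least half of any nonempty $\mathcal E\subseteq\mathcal F_n$ by $N^{5\varepsilon nM}$ assignment families. As $|\mathcal F_n|\le N^{nM}$, at most $1+nM\log_2N$ repetitions then cover everything.

**Step 1 (Conditioning).** We use the entropy argument known as pinning or correlation rounding (Montanari 2008, Raghavendra and Tan 2012). Choose a member of $\mathcal E$ uniformly, and list its clusters $C_1,\dots,C_M$ in random order. By exchangeability, the numbers
$$h_j=\mathrm{Ent}(C_{j+1}\mid C_1,\dots,C_j)\in[0,n\log N]$$
are nonincreasing. Hence some multiple $t$ of $T$ with $t+T\le\varepsilon M$ satisfies
$$h_t-h_{t+T}\le\frac{n\log N}{\lfloor\varepsilon M/T\rfloor}\le\frac\varepsilon4N^{-22\alpha}.$$

Given the *prefix* $(C_1,\dots,C_t)$, all later clusters have the same law $\mu$. It is diffuse, because the $M-t\ge M/2$ later clusters are disjoint. Let $\kappa$ be the relative entropy of the conditional law of $(C_{t+1},\dots,C_{t+T})$ with respect to $\mu^{\otimes T}$. Averaging over prefixes gives
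$$\mathbb E\kappa=\sum_{j=0}^{T-1}(h_t-h_{t+j})\le\frac\varepsilon4TN^{-22\alpha}.$$
Thus $\kappa\le TN^{-22\alpha}$ with probability at least $1-\varepsilon/4$.

The support of the conditional law consists of compatible tuples, and by Jensen's inequality its $\mu^{\otimes T}$-measure is at least $e^{-\kappa}$. For the prefixes just described, Lemma 4 therefore gives $\mu(\mathrm{rich})<\varepsilon/4$. It follows that the expected fraction of rich clusters after the prefix is at most $\varepsilon/2$.

By Markov's inequality, at least half of the members of $\mathcal E$ have an ordering with at most $\varepsilon M$ rich clusters after the prefix. Here richness refers to the law $\mu$ determined by that prefix.

**Step 2 (Counting).** Take such a member and ordering. Let $V(u)$ consist of the point $u$ and its heavy partners. The sets through $u$ weigh at most one in total, so $|V(u)|\le n/\rho$.

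In each later cluster $e$ that is not rich, choose a maximal pairwise light subset. It has the form $\{u\}$ or $\{u,u'\}$. Put $A=e\cap V(u)$ and $B=e\setminus A$. By maximality, $B$ is empty or contained in $V(u')$. We call $u$ and $u'$ the *centers* of these pieces. For prefix clusters and rich clusters, put $A=e$ and $B=\emptyset$.

The member lies in the assignment family of these pieces. This family does not depend on how the pieces were paired, so it is determined by the following data.

| data | bound on the number of choices |
|---|---|
| the prefix, which determines every $V(u)$ | $N^{\varepsilon nM}$ |
| the later rich clusters | $N^{\varepsilon nM}$ |
| the set of $A$-centers and the set of $B$-centers | $(eN/M)^{2M}\le(eN^\alpha)^{nM}$ |
| the piece at each center | $(n/\rho)^{2nM}\le N^{2(\alpha+\varepsilon)nM}$ |

The product of these bounds is at most $N^{5\varepsilon nM}$. ∎

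## 5. The Least Number of Binary Variables

The constants in the next two theorems do not depend on $K$, on the cardinalities or on the number of outliers.

**Theorem 1 (Structure of Small Lifts).** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all large $N$. If $R\subseteq\mathcal Z$ has a lift of size at most $\exp(N^\delta)$, then the clusterings $I$ with $Z^I\in R$ are covered by at most $2^{\varepsilon H}$ assignment families.*

*Proof.* We use the setting of Sections 3 and 4. Let $K_n$ be the number of clusters of cardinality $n$, and define $\mathcal F_n$ as in Section 4.3 for every $n$ that occurs. We cover each $\mathcal F_n$ separately. A choice of one assignment family for each $n$ combines into a single assignment family for whole clusterings, so the sizes of the covers multiply. Note also that any single collection of clusters is an assignment family. There are three cases.

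- If $n>N^{\alpha/3}$, Proposition 2 gives $|\mathcal F_n|\le N^{(g+1)K_n}$. There are at most $N^{1-\alpha/3}$ such clusters in total, and $g=O(N^{\alpha/5})$. Together, these cardinalities contribute a factor $\exp(o(N))$.
- If $n\le N^{\alpha/3}$ and $K_n<N^{1-\alpha}$, we use $|\mathcal F_n|\le N^{nK_n}$. All such clusters together contain at most $N^{1-\alpha/3}$ points, so the factor is again $\exp(o(N))$.
- For the remaining $n$, Proposition 4 applies. Since $\log(N/n)\ge(1-\alpha/3)\log N$, the combined factor is at most $\exp(7\varepsilon H)$.

As $H\ge N$, the total is at most $\exp(8\varepsilon H)$. Rescaling $\varepsilon$ completes the proof. ∎

Let $\mathrm{cov}(\mathcal G)$ be the least number of assignment families that cover $\mathcal G$.

**Theorem 2 (Number of Binary Variables).** *For every $\varepsilon>0$ there is $\delta>0$ such that the following statements hold for all large $N$.*

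*(i) Problem (1) has a linear formulation of size $N^{O(1)}$ with $b\le\log_2(\mathcal N/K!)+\varepsilon H$.*

*(ii) Every formulation of (1) of size at most $\exp(N^\delta)$ has $b\ge\log_2(\mathcal N/K!)-\varepsilon H$.*

*(iii) More generally, every formulation of a family $\mathcal G$ of size at most $\exp(N^\delta)$ has $b\ge\log_2\mathrm{cov}(\mathcal G)-\varepsilon H$.*

*Proof.* Statement (i) follows from Proposition 1 once we show that $\sum_k\log n_k=o(H)$. If $n_k\le\sqrt N$, then $\log n_k\le n_k\le2n_k\log(N/n_k)/\log N$. The other clusters contribute at most $\sqrt N\log N$ in total.

Lemma 1 and Theorem 1 cover $\mathcal G$ by $2^{b+\varepsilon H}$ assignment families, which proves (iii). Statement (ii) follows because $\mathrm{cov}(\mathcal G)\ge|\mathcal G|/K!$. ∎

In both corollaries below, the upper bound is attained by an MILP of polynomial size. The lower bound holds for all formulations of size $\exp(N^{o(1)})$, linear or semidefinite.

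**Corollary 1 (Balanced Clustering).** *For $K\ge2$ clusters of a common cardinality $n\ge3$ and no outliers, the least number of binary variables is $(1+o(1))(N-2K)\log_2K$ as $N\to\infty$, uniformly in $K$.*

*Proof.* Stirling's formula gives
$$\log\frac{\mathcal N}{K!}=\log\frac{N!}{(n!)^K(K!)^2}=(N-2K)\log K+O(K\log n),$$
and $K\log n=o(N\log K)$. Since $N-2K\ge N/3$, we also have $H=O((N-2K)\log K)$. Now apply Theorem 2. ∎

**Remark 1.** For $n=2$, problem (1) is a matching problem, and Proposition 1 uses at most $N$ binary variables. This agrees with the $O(N)$ bound of Cevallos et al. (2018). A third point per cluster raises the requirement to $(\frac13+o(1))N\log_2N$.

**Corollary 2 (Multi-Index Assignment).** *Fix $n\ge3$. Suppose there are $K$ points of each of $n$ types, and each cluster must contain one point of each type. Then the least number of binary variables is $(n-2+o(1))K\log_2K$ as $K\to\infty$.*

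*Proof.* There are $(K!)^{n-1}$ admissible clusterings, so $\mathrm{cov}(\mathcal G)\ge(K!)^{n-2}$, and Theorem 2(iii) gives the lower bound. For the upper bound, mark the points of the last type in the proof of Proposition 1. A skeleton is then a list of $n-2$ permutations. ∎

## 6. Conclusion

The $NK$ binary variables of Rujeerapaiboon et al. (2019) can be reduced to $\log_2(\mathcal N/K!)$ and no further, up to an error $o(H)$. Beyond one assignment problem, the continuous variables save only lower-order terms, even with semidefinite constraints and superpolynomial size.

The lower bound relies on data-independent constraints, on exactness in unrestricted dimension, and on the discrete variables being binary. We do not know whether the constant for small clusters persists with general integer variables or in fixed dimension. We also make no claim that the MILP of Proposition 1 has a strong continuous relaxation.
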